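# Smooth Stationarity Equations for MPECs with Error Bounds at Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Ye wrote the Clarke, Mordukhovich and strong stationarity conditions of a mathematical program with equilibrium constraints as smooth equations with box constraints. Fast convergence of their Levenberg-Marquardt method rests on a local error bound, which their equations can violate when strict complementarity fails. We ask whether other smooth equations avoid this defect, and find that the answer depends on analyticity. From a $C^\infty$ lifting of the complementarity condition, we obtain box-constrained equations for all three stationarities. They have a Lipschitzian error bound at every solution when the objective is quadratic and the constraint functions are affine. For nonlinear data, a second order condition suffices. In both cases the method is locally quadratically convergent, without constraint qualifications or strict complementarity. For the Clarke and Mordukhovich systems, we characterize when the bound holds at all lifts of a solution. The same condition is necessary for every connected and proper $C^1$ lifting that handles the simplest degenerate quadratic program. Finally, for affine complementarity systems, connected polynomial liftings reach Hölder exponents arbitrarily close to one, but no connected analytic lifting reaches the exponent one for all of them.

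**Key Words.** Mathematical program with equilibrium constraints, smooth reformulation, error bound, strict complementarity, Levenberg-Marquardt method.

**2020 Mathematics Subject Classification.** 90C33, 90C30, 65K05.

## 1 Introduction

A local minimizer of a mathematical program with equilibrium constraints (MPEC) need not satisfy the Karush-Kuhn-Tucker (KKT) conditions. One therefore works with Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity; see [1]. Guo, Lin and Ye [2] expressed each of these conditions as a constrained equation

$$F(w)=0,\quad w\in W, \tag{1}$$

with $F$ smooth and $W$ a box. This form has a differentiable least-squares merit function, and the Levenberg-Marquardt (LM) method [2–4] treats it with one strongly convex quadratic program per iteration. Let $W^*$ be the solution set of (1). The local theory of the method requires, for some $\kappa>0$ and $w^*\in W^*$, the error bound

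$$\operatorname{dist}(w,W^*)\le\kappa\|F(w)\|^\gamma\quad\text{for all } w\in W \text{ near } w^*. \tag{2}$$

Convergence is quadratic if $\gamma=1$, and it is shown in [2] that suitable exponents $\gamma>2/3$ still give superlinear convergence.

The difficulty lies in (2). As noted in [5], no condition on the problem data that ensures it is given in [2]. Moreover, the equations of [2] express complementarity by products, and these can force $\gamma\le1/2$ when strict complementarity fails; see Example 2.1 below, and [6] for Newton-type methods at such singular solutions. The usual remedy is to give up smoothness. Harder, Mehlitz and Wachsmuth [5] write M-stationarity as a discontinuous equation. They prove quadratic convergence under the MPEC linear independence constraint qualification (MPEC-LICQ) and a strong second order condition, and they weaken the former for linear-quadratic problems. For general complementarity systems, methods based on the function $\min\{a,b\}$ converge quadratically under a piecewise error bound [7, 8]. One may also keep the complementarity constraints in the subproblems [9].

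We ask whether the loss of the error bound is due to the particular equations of [2], or to smoothness itself. We show that $C^\infty$ equations can avoid it. We construct box-constrained C-/M-/S-stationarity equations that satisfy (2) with $\gamma=1$ at every solution of every linear-quadratic MPEC. For nonlinear data, the same holds under a second order condition weaker than that of [5], with no constraint qualification. For the C- and M-systems, the construction is optimal within a natural class of componentwise smooth reformulations. It uses a function that is not analytic, and this is unavoidable unless the auxiliary variables disconnect the solution set, as binary variables do. Polynomial versions of the C- and M-systems reach every exponent $\gamma<1$, which provides a use for the Hölder theory of [2].

Our lifting combines features of Mangasarian's bilinear formulation [10] and Stein's lifting [11], neither of which has the required property by itself. The result on analytic equations builds on the ideas of Behling and Iusem [12] for unconstrained systems.

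## 2 MPEC Stationarities as Complementarity Systems

The problem under study is

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge0. \tag{3}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb R^m$ have locally Lipschitzian second derivatives. We call (3) *linear-quadratic* iff $f$ is a polynomial of degree at most two and $g,h,G,H$ are affine.

We write $F'$ for a Jacobian, $\nabla F$ for its transpose, and $\mathcal B_\delta(w)$ for an open ball. The letter $C$ denotes a positive constant that may change from line to line. We say that $(F,W)$ *has an error bound with exponent $\gamma$* at $w^*$ iff (2) holds. If no exponent is mentioned, then $\gamma=1$. We often use Hoffman's bound [13]: if $F$ is affine, $W$ is a polyhedron and $W^*\ne\emptyset$, then (2) holds with $\gamma=1$ on all of $W$.

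For a feasible point $x^*$, let $\mathcal I^*$, $\mathcal J^*$ and $\mathcal K^*$ be the sets of indices $i$ with $G_i(x^*)=0<H_i(x^*)$, with $G_i(x^*)=0=H_i(x^*)$, and with $G_i(x^*)>0=H_i(x^*)$, respectively. Put $L:=f+\lambda^Tg+\mu^Th-u^TG-v^TH$.

**Definition 2.1.** Let $x^*$ be feasible, and let the multipliers $(\lambda,\mu,u,v)$ satisfy

$$\nabla_xL(x^*,\lambda,\mu,u,v)=0,\quad\lambda\ge0,\quad\lambda_jg_j(x^*)=u_iG_i(x^*)=v_iH_i(x^*)=0\ \text{ for all } i,j. \tag{4}$$

The tuple $(x^*,\lambda,\mu,u,v)$ is called

- *C-stationary* iff $u_iv_i\ge0$ for all $i\in\mathcal J^*$;
- *M-stationary* iff $u_iv_i\ge0$ and $\max\{u_i,v_i\}\ge0$ for all $i\in\mathcal J^*$;
- *S-stationary* iff $u_i\ge0$ and $v_i\ge0$ for all $i\in\mathcal J^*$.

Since (4) gives $u_iv_i=0$ for $i\notin\mathcal J^*$, the first two conditions may be imposed for all $i$ [2, Theorem 3.1].

**Example 2.1.** Consider the problem

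$$\min\ \tfrac12x_1^2+x_2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$

Its only stationary point is the minimizer $x^*=0$, with $u=0$ and $v=1$. The MPEC-LICQ and the strong second order condition of [5] hold. In any of the three systems of [2], take $x=(\varepsilon,0)$, $u=\varepsilon$ and $v=1$, with the corresponding values of the auxiliary variables. The only nonzero component of the residual is the product expressing $uG(x)=0$, and it equals $\varepsilon^2$. The distance to the solution set is at least $\varepsilon$. Hence none of these systems satisfies (2) with $\gamma>1/2$ at any solution.

We treat the stationarity conditions through the *complementarity system*

$$\Phi(y)=0,\quad y\in P,\quad a_i(y)\,b_i(y)=0\quad(i=1,\dots,N), \tag{5}$$

where $\Phi$ is continuously differentiable, $P$ is a polyhedron, and $a_i,b_i$ are linear functions that are nonnegative on $P$.

For problem (3), let $y:=(x,\mu,\lambda,z_1,z_2,z_3,u^+,u^-,v^+,v^-)$, and let $P$ be the box in which all variables except $x$ and $\mu$ are nonnegative. With $u:=u^+-u^-$ and $v:=v^+-v^-$, put

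$$\Phi(y):=\big(\nabla_xL(x,\lambda,\mu,u,v),\ z_1+g(x),\ h(x),\ z_2-G(x),\ z_3-H(x)\big). \tag{6}$$

The *C-pairs* are $(z_{1j},\lambda_j)$ for $j=1,\dots,p$, together with

$$(z_{2i}+v_i^+,\ z_{3i}+u_i^-),\qquad(z_{2i}+v_i^-,\ z_{3i}+u_i^+),\qquad(u_i^++v_i^+,\ u_i^-+v_i^-) \tag{7}$$

for $i=1,\dots,m$. The *M-pairs* are the C-pairs together with $(u_i^-,v_i^-)$ for $i=1,\dots,m$.

**Lemma 2.1.** *Let $\Phi$ be given by (6). The solutions of (5) with the C-pairs (M-pairs) are in one-to-one correspondence with the C-stationary (M-stationary) tuples.*

**Proof** Expand the products of the pairs in (7). All terms are nonnegative on $P$. Hence the products vanish iff

$$z_{2i}z_{3i}=u_i^\pm z_{2i}=v_i^\pm z_{3i}=0,\qquad u_i^+u_i^-=v_i^+v_i^-=0,\qquad u_i^+v_i^-=u_i^-v_i^+=0.$$

The second group says that $u^\pm$ and $v^\pm$ are the positive and negative parts of $u$ and $v$. The first group then says that $z_{2i}z_{3i}=u_iz_{2i}=v_iz_{3i}=0$, and the third that $u_iv_i\ge0$. Finally, $u_i^-v_i^-=0$ means $\max\{u_i,v_i\}\ge0$. □

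## 3 Lifted Reformulations for Stationarity Conditions

We first specify what we mean by a componentwise smooth reformulation of (5).

**Definition 3.1.** A *lifting* consists of a polyhedron $T$ and a continuously differentiable vector function $\phi(a,b,\tau)$ such that the set

$$\Sigma:=\{(a,b,\tau)\in\mathbb R^2_+\times T\mid\phi(a,b,\tau)=0\}$$

projects onto $\{(a,b)\in\mathbb R^2_+\mid ab=0\}$. The lifting is *connected* iff $\Sigma$ is connected. It is *proper* iff $\tau$ is bounded on every subset of $\Sigma$ on which $(a,b)$ is bounded.

A lifting turns (5) into the constrained equation (1) with

$$F(y,\tau_1,\dots,\tau_N):=\Big(\Phi(y),\ \big(\phi(a_i(y),b_i(y),\tau_i)\big)_{i=1}^N\Big),\qquad W:=P\times T^N. \tag{8}$$

A solution of the form $(y^*,\tau_1,\dots,\tau_N)$ is called a *lift* of $y^*$.

The product $\phi=ab$, with no auxiliary variable, is a lifting. So are $ta+(1-t)b$ with $t\in[0,1]$, as in [10], and $(a-\max\{t,0\}^3,\ b-\max\{-t,0\}^3)$ with $t\in\mathbb R$, as in [11].

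Now fix a function $\psi$ with locally Lipschitzian derivative such that

$$\psi(t)=0\ \ (t\le0),\qquad\psi'(t)>0\ \ (t>0),\qquad\psi(t)\to\infty\ \ (t\to\infty).$$

The choice $\psi(t)=te^{-1/t}$ for $t>0$ is of class $C^\infty$. The choice $\psi(t)=\max\{t,0\}^2$ is also allowed. We define the *flat lifting* by

$$\phi(a,b,t,s,s'):=\begin{pmatrix}(1-t)a+s-\psi(t)\\(1+t)b+s'-\psi(-t)\end{pmatrix},\qquad(t,s,s')\in T:=[-1,1]\times\mathbb R^2_+. \tag{9}$$

**Lemma 3.1.** *Formula (9) defines a connected and proper lifting.*

**Proof** Put $\rho(t):=\psi(t)/(1-t)$ for $-1\le t<1$, and $\rho(1):=+\infty$. The function $\rho$ vanishes on $[-1,0]$ and maps $[0,1]$ increasingly onto $[0,+\infty]$. A triple $(a,b,t)\in\mathbb R^2_+\times[-1,1]$ extends to a point of $\Sigma$ iff

$$a\le\rho(t),\qquad b\le\rho(-t). \tag{10}$$

In that case $s$ and $s'$ are continuous functions of the triple. Some $t$ satisfies (10) iff $ab=0$, so (9) is a proper lifting. Any point of $\Sigma$ can be joined to the origin within $\Sigma$ by first shrinking $(a,b)$ to zero and then moving $t$ to zero. □

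We propose the following equations, with $\Phi$ given by (6).

(1) *C-system:* equation (8) with the flat lifting and the C-pairs.

(2) *M-system:* equation (8) with the flat lifting and the M-pairs.

(3) *S-system:* the C-system together with new variables $\zeta\in\mathbb R_+$ and $z_4\in\mathbb R^m_+$, and the equations

$$u_i^-+v_i^-+z_{4i}-\psi\big(\zeta(z_{2i}+z_{3i})-1\big)=0\quad(i=1,\dots,m). \tag{11}$$

In each case $W$ is a box, $F'$ is locally Lipschitzian, and there are $O(n+p+q+m)$ variables and equations. If $\psi$ and the data are of class $C^\infty$, then so is $F$.

**Theorem 3.1.** *A tuple $(x,\lambda,\mu,u,v)$ is C-, M- or S-stationary iff it comes from a solution of the C-, M- or S-system, respectively.*

**Proof** The first two statements follow from Lemmas 2.1 and 3.1. If $z_{2i}+z_{3i}=0$, then (11) is solvable in $z_{4i}\ge0$ iff $u_i^-=v_i^-=0$. If $z_{2i}+z_{3i}>0$, then it is solvable for all large $\zeta$. This gives the third statement. □

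Note that the variable $t$ cannot be trapped on the wrong side of zero. Fix $a,b\ge0$ with $ab=0$, and let $(t,s,s')$ be a stationary point of $\frac12\|\phi(a,b,\cdot)\|^2$ on $T$. Stationarity in the slacks gives $\phi_1,\phi_2\ge0$ and $s\phi_1=s'\phi_2=0$. If $\phi_1>0$, then $a>0$ and $t<1$, so that $b=0$ and $\phi_2=0$. The derivative in $t$ then equals $-\phi_1(a+\psi'(t))<0$, which contradicts stationarity. By symmetry, $\phi=0$.

## 4 Error Bounds for the Lifted Equations

Consider the general system (5). Write $\ell_i:=a_i$ and $\ell_{N+i}:=b_i$ for $i=1,\dots,N$, and call $i$ and $N+i$ *partners*. A set $J\subseteq\{1,\dots,2N\}$ is a *cover* iff it contains at least one of any two partners. Each cover defines a face

$$P_J:=\{y\in P\mid\ell_j(y)=0\ \ (j\in J)\},$$

on which all the complementarity conditions hold.

**Definition 4.1.** A solution $y^*$ of (5) satisfies the *face condition* iff $(\Phi,P_J)$ has an error bound at $y^*$ for every cover $J$ with $y^*\in P_J$.

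The systems $(\Phi,P_J)$ contain no complementarity conditions. By Hoffman's bound, the face condition always holds when $\Phi$ is affine.

We start with the classical Lyusternik-Graves iteration in a form that we use twice.

**Lemma 4.1.** *Let $Y$ be closed, and let $R:Y\to\mathbb R_+$ be continuous. Suppose that, for each $y\in Y\cap\mathcal B_{\delta_0}(y^*)$, we have $R(y)\le C_1\|y-y^*\|$, and there is $y^+\in Y$ with*

$$\|y^+-y\|\le C_2R(y),\qquad R(y^+)\le\tfrac12R(y).$$

*Then $\operatorname{dist}(y,R^{-1}(0))\le2C_2R(y)$ for all $y\in Y\cap\mathcal B_\delta(y^*)$, where $\delta:=\delta_0/(1+2C_1C_2)$.*

**Proof** Iterate $y\mapsto y^+$. By induction, the total length of the steps is at most $2C_2R(y)$, and the iterates stay in $\mathcal B_{\delta_0}(y^*)$. They converge to a zero of $R$. □

By (10), fixing the variables $t$ in the flat lifting amounts to placing upper bounds on the functions $\ell_j$. The next lemma gives an error bound that is uniform in these upper bounds, however different their magnitudes are.

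**Lemma 4.2.** *Let $y^*$ satisfy the face condition, and put $A:=\{j\mid\ell_j(y^*)=0\}$. There are $\kappa,\delta>0$ with the following property. Let $\varepsilon\in[0,+\infty]^A$ be such that $\{j\in A\mid\varepsilon_j=0\}$ is a cover, and define*

$$R(y):=\|\Phi(y)\|+\max_{j\in A}\max\{\ell_j(y)-\varepsilon_j,0\}.$$

*Then, for each $y\in P\cap\mathcal B_\delta(y^*)$, there is $\hat y\in P$ with $R(\hat y)=0$ and $\|\hat y-y\|\le\kappa R(y)$.*

**Proof** For a cover $K\subseteq A$, let $Z_K:=\{y\in P_K\mid\Phi(y)=0\}$. Project onto $P_K$, use Hoffman's bound, and then apply the face condition. Since there are finitely many covers, this gives $\kappa_0>0$ such that

$$\operatorname{dist}(y,Z_K)\le\kappa_0\Big(\|\Phi(y)\|+\max_{j\in K}\ell_j(y)\Big) \tag{12}$$

for all such $K$ and all $y\in P$ near $y^*$.

Take $\delta_0>0$ so small that (12) is valid on $P\cap U$, where $U$ is the ball of radius $2^{2N+1}\delta_0$ around $y^*$, and that

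$$\beta:=\sup_{y',y''\in U}\|\Phi'(y')-\Phi'(y'')\|\le1.$$

The constants $C$ below do not depend on $\varepsilon$ or $\delta_0$.

Put $J_0:=\{j\in A\mid\varepsilon_j=0\}$. List the other elements of $A$ as $j_1,\dots,j_e$, so that $\varepsilon_{j_1}\le\dots\le\varepsilon_{j_e}$. Each set $J_k:=J_0\cup\{j_1,\dots,j_k\}$ is a cover. Given $y\in P\cap\mathcal B_{\delta_0}(y^*)$, we construct $y^0,\dots,y^e\in P$ such that

$$\ell_j(y^k)\le\varepsilon_j\ \ (j\in J_k),\qquad\|y^k-y\|\le CR(y),\qquad\|\Phi(y^k)\|\le C\beta R(y). \tag{13}$$

Each step moves toward a nearest point of some $Z_K$. Since $y^*\in Z_K$, that point is at most twice as far from $y^*$ as the current one. Hence all points involved lie in $U$.

Let $y^0$ be a point of $Z_{J_0}$ nearest to $y$. By (12), it satisfies (13). Suppose that $y^{k-1}$ has been found, and put $\alpha:=\ell_{j_k}(y^{k-1})$. If $\alpha\le\varepsilon_{j_k}$, take $y^k:=y^{k-1}$.

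Otherwise, the ordering of the $\varepsilon_j$ gives $\ell_j(y^{k-1})\le\alpha$ for all $j\in J_k$. Let $\bar y$ be a point of $Z_{J_k}$ nearest to $y^{k-1}$, and put $d:=\bar y-y^{k-1}$. By (12),

$$\|d\|\le\kappa_0\big(\|\Phi(y^{k-1})\|+\alpha\big).$$

Set $\vartheta:=1-\varepsilon_{j_k}/\alpha\in\,]0,1[$ and $y^k:=y^{k-1}+\vartheta d\in P$. For $j\in J_k$, we have $\ell_j(y^k)=(1-\vartheta)\ell_j(y^{k-1})\le\varepsilon_j$. Since $\vartheta\alpha=\alpha-\varepsilon_{j_k}\le R(y)+C\|y^{k-1}-y\|$, we also have

$$\|y^k-y^{k-1}\|\le\kappa_0\big(\|\Phi(y^{k-1})\|+\vartheta\alpha\big)\le CR(y).$$

Moreover, $\Phi(\bar y)=0$ gives

$$\Phi(y^k)-(1-\vartheta)\Phi(y^{k-1})=\vartheta\int_0^1\big[\Phi'(y^{k-1}+s\vartheta d)-\Phi'(y^{k-1}+sd)\big]d\;\mathrm ds.$$

The right-hand side has norm at most $\beta\|y^k-y^{k-1}\|$. Thus (13) holds for $k$.

There are at most $2N$ steps. The point $y^+:=y^e$ therefore satisfies $\|y^+-y\|\le CR(y)$ and $R(y^+)\le C\beta R(y)$. Decrease $\delta_0$ until $C\beta\le1/2$. Since $R(y)\le C\|y-y^*\|$ uniformly in $\varepsilon$, Lemma 4.1 gives the conclusion. □

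We can now prove the main result of this section.

**Theorem 4.1.** *If a solution $y^*$ of (5) satisfies the face condition, then the system (8) with the flat lifting has an error bound at every lift of $y^*$.*

**Proof** Write $t_{N+i}:=-t_i$ and $s_{N+i}:=s_i'$. The components of $F$ other than $\Phi$ are then $(1-t_j)\ell_j(y)+s_j-\psi(t_j)$ for $j=1,\dots,2N$. Let $w^*$ be a lift of $y^*$, let $w\in W$ be close to $w^*$, and put $r:=\|F(w)\|$. Since $s_j\ge0$,

$$(1-t_j)\ell_j(y)\le\psi(t_j)+r\quad(j=1,\dots,2N).$$

For $j\in A$, let $\varepsilon_j:=\rho(t_j)$. Then $\ell_j(y)\le\varepsilon_j+Cr$. If $t_j^*<1$, this follows on dividing by $1-t_j$. If $t_j^*=1$, it holds because $\ell_j(y)\le1\le\varepsilon_j$ for $w$ near $w^*$.

The set $\{j\in A\mid\varepsilon_j=0\}$ is a cover. Indeed, if two partners both lie in $A$, then one of them has $t_j\le0$. If $j\notin A$, then $t_j^*>0$ by (10), so $t_j>0$. Its partner $j'$ then lies in $A$ and has $\varepsilon_{j'}=0$.

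By Lemma 4.2, there is $\hat y\in P$ with

$$\Phi(\hat y)=0,\qquad\ell_j(\hat y)\le\varepsilon_j\ \ (j\in A),\qquad\|\hat y-y\|\le Cr.$$

For a pair with both partners in $A$, condition (10) holds at $\hat y$ with the same $t_i$, and we put $\hat t_i:=t_i$.

For $j\notin A$, consider the function $t\mapsto(1-t)\ell_j(\hat y)-\psi(t)$. It is at most $Cr$ at $t_j$, it is negative at $1$, and its derivative is at most $-\ell_j(y^*)/2<0$. Hence it is nonpositive at some $\hat t_j\in[t_j,1]$ with $\hat t_j-t_j\le Cr$. The partner $j'$ has $\ell_{j'}(\hat y)=0$, so (10) holds for this pair too.

Finally, put $\hat s_j:=\psi(\hat t_j)-(1-\hat t_j)\ell_j(\hat y)\ge0$ for all $j$. Then $|\hat s_j-s_j|\le Cr$, and we have found a solution within distance $Cr$ of $w$. □

Theorem 4.1 covers the C- and M-systems. The S-system needs one more step.

**Theorem 4.2.** *Let $w^*$ solve the S-system, and let its component $y^*$ satisfy the face condition for the C-pairs. Then the S-system has an error bound at $w^*$.*

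**Proof** Put $n_i(y):=u_i^-+v_i^-$ and $c_i(y):=z_{2i}+z_{3i}$. Let $w\in W$ be close to $w^*$, with residual norm $r$, and put $\bar\varepsilon_i:=\psi(\zeta c_i(y)-1)$. By (11), $n_i(y)\le\bar\varepsilon_i+r$.

By (7), $n_i$ is one of the functions $\ell_j$. Whenever its index $j$ lies in $A$, replace $\varepsilon_j$ by $\min\{\varepsilon_j,\bar\varepsilon_i\}$ in the preceding proof. That proof then gives a solution of the C-system within distance $Cr$. Its component $\hat y$ satisfies $n_i(\hat y)\le\bar\varepsilon_i$ if $n_i(y^*)=0$, and $n_i(\hat y)\le\bar\varepsilon_i+Cr$ otherwise.

Let $\hat\zeta:=\zeta+\Lambda r$. We claim that $n_i(\hat y)\le\psi(\hat\zeta c_i(\hat y)-1)$ for all $i$, if the constant $\Lambda$ is large and $w$ is close enough to $w^*$.

- If $c_i(y^*)=0$, then $n_i(y^*)=0$ and $\bar\varepsilon_i=0$. Hence $n_i(\hat y)=0$.
- If $c_i(y^*)>0$, then $\hat\zeta c_i(\hat y)-\zeta c_i(y)\ge(\Lambda c_i(y^*)/2-C)r$. When $n_i(y^*)=0$, the claim follows from the monotonicity of $\psi$. When $n_i(y^*)>0$, equation (11) gives $\zeta^*c_i(y^*)-1>0$. The derivative $\psi'$ has a positive lower bound near this number, so a large $\Lambda$ absorbs the term $Cr$.

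Now define $\hat z_4\ge0$ by (11). It differs from $z_4$ by at most $Cr$. □

## 5 Sufficient Conditions and Convergence of the LM Method

We next derive the face condition from the data of (3). Given a C-stationary tuple $(x^*,\lambda^*,\mu^*,u^*,v^*)$, let $\mathcal C^*$ be the cone of all $\xi\in\mathbb R^n$ such that

$$\begin{aligned}
&\nabla h^T\xi=0,\qquad\nabla G_i^T\xi=0\ \ (i\in\mathcal I^*),\qquad\nabla H_i^T\xi=0\ \ (i\in\mathcal K^*),\\
&\nabla g_j^T\xi\le0,\qquad\lambda_j^*\nabla g_j^T\xi=0\qquad(j:\ g_j(x^*)=0),\\
&0\le\nabla G_i^T\xi\perp\nabla H_i^T\xi\ge0,\qquad u_i^*\nabla G_i^T\xi=v_i^*\nabla H_i^T\xi=0\qquad(i\in\mathcal J^*),
\end{aligned}$$

with all gradients taken at $x^*$. We use the condition

$$\xi^T\nabla^2_{xx}L(x^*,\lambda^*,\mu^*,u^*,v^*)\,\xi\ne0\quad\text{for all }\xi\in\mathcal C^*\setminus\{0\}. \tag{14}$$

The strong second order condition of [5, Definition 2.6] requires positivity on a set containing $\mathcal C^*$, so it implies (14). The argument for (14) below follows the pattern known for KKT systems [14, 15].

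**Theorem 5.1.** *Let $w^*$ solve the C-, M- or S-system. Suppose that (3) is linear-quadratic, or that the stationary tuple of $w^*$ satisfies (14). Then that system has an error bound at $w^*$.*

**Proof** By Theorems 4.1 and 4.2, it suffices to verify the face condition at $y^*$. In the linear-quadratic case, $\Phi$ is affine and Hoffman's bound applies.

Assume (14), and fix a cover $J$ with $y^*\in P_J$. Let $\hat y\in P_J$ satisfy $\Phi'(y^*)d=0$, where $d:=\hat y-y^*$. Denote the $x$-component of $d$ by $\xi$. Then

$$d_{z_1}=-\nabla g^T\xi,\qquad\nabla h^T\xi=0,\qquad d_{z_2}=\nabla G^T\xi,\qquad d_{z_3}=\nabla H^T\xi.$$

By the proof of Lemma 2.1, the products $\lambda_jz_{1j}$, $z_{2i}z_{3i}$, $u_iz_{2i}$ and $v_iz_{3i}$ vanish at $y^*+sd$ for all $s\in[0,1]$. Hence their coefficients of $s$ and of $s^2$ vanish. Together with $\hat y\in P$, this gives $\xi\in\mathcal C^*$ and

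$$d_\lambda^Td_{z_1}=d_u^Td_{z_2}=d_v^Td_{z_3}=0.$$

Multiplying the first block of $\Phi'(y^*)d=0$ by $\xi^T$, we get

$$\xi^T\nabla^2_{xx}L\,\xi=d_\lambda^Td_{z_1}+d_u^Td_{z_2}+d_v^Td_{z_3}=0.$$

By (14), $\hat x=x^*$. Since $\Phi$ is affine in the other variables when $x$ is fixed, $\Phi(\hat y)=0$.

For the same reason, $\Phi(y)=\Phi'(y^*)(y-y^*)+o(\|x-x^*\|)$ as $y\to y^*$. For $y\in P_J$, Hoffman's bound therefore provides a point $\hat y$ as above with

$$\|y-\hat y\|\le C\|\Phi(y)\|+o(\|x-x^*\|).$$

Since $\|x-x^*\|\le\|y-\hat y\|$, the last term can be absorbed into the left-hand side. □

For fixed $\eta>0$ and $\sigma\in[1,2]$, the LM method of [2] stops if $F(w^k)=0$, and otherwise sets

$$w^{k+1}:=\operatorname*{argmin}_{w\in W}\ \|F(w^k)+F'(w^k)(w-w^k)\|^2+\eta\|F(w^k)\|^\sigma\|w-w^k\|^2. \tag{15}$$

We recall [2, Theorem 4.2]. Let $W$ be closed and convex, let $F'$ be Lipschitzian near $w^*\in W^*$, and let (2) hold with

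$$\max\Big\{\frac23,\frac{2+\sigma}5\Big\}<\gamma\le1,\qquad\gamma\ge\frac\sigma2.$$

Then every infinite sequence (15) started in $W$ close enough to $w^*$ converges to a solution, with Q-order at least $\min\{4\gamma-\sigma,2\gamma\}/(2-\gamma)$. Taking $\gamma=1$, we obtain the following result from Theorem 5.1.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the iteration (15), started in $W$ close enough to $w^*$, stops at a solution or converges Q-quadratically to one. This solution gives a C-, M- or S-stationary point of (3), respectively.*

The multipliers need not be unique or strictly complementary. In the linear-quadratic case, the stationary points need not be isolated either.

## 6 Limits of Smooth Reformulations

We now examine whether a different lifting could work under a weaker condition, or could be analytic. Given a lifting, write $\omega=(a,b,\tau)$, regard $a$ and $b$ as functions of $\omega$, and put

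$$V:=\mathbb R^2_+\times T,\qquad\Sigma_0:=\{\omega\in\Sigma\mid a=b=0\}.$$

Let $\Sigma_a$ and $\Sigma_b$ be the closures of $\{\omega\in\Sigma\mid a>0\}$ and $\{\omega\in\Sigma\mid b>0\}$. Both are nonempty, and $\Sigma_a\cap\Sigma_b\subseteq\Sigma_0$. We use two tests.

- (T1) The system $\phi=0$, $a-b=0$ on $V$ has an error bound at every point of $\Sigma_0$.
- (T2) The system $\phi=0$, $b=0$ on $V$ has an error bound at every point of $\Sigma_0$.

These are the lifted KKT systems of $\min\{a^2/2\mid a\ge0\}$ and $\min\{0\mid a\ge0\}$, with multiplier $b$. The flat lifting passes both tests by Theorem 4.1. The solution set in (T1) is $\Sigma_0$, so (T1) says that, near each of its points,

$$\operatorname{dist}(\omega,\Sigma_0)\le\kappa\big(\|\phi(\omega)\|+|a(\omega)-b(\omega)|\big)\quad(\omega\in V). \tag{16}$$

The next lemma shows that (T1) alone forces a kind of flatness.

**Lemma 6.1.** *Let a lifting satisfy* (T1).

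(i) *For each $\omega^*\in\Sigma_0$ and $\varepsilon>0$, we have $a(\omega^a)+b(\omega^b)\le\varepsilon\|\omega^a-\omega^b\|$ for all $\omega^a\in\Sigma_a$ and $\omega^b\in\Sigma_b$ close enough to $\omega^*$.*

(ii) *If the lifting is connected, then there is $\omega^0\in\Sigma_0$ such that $a(\omega)+b(\omega)=o(\|\omega-\omega^0\|)$ as $\omega\to\omega^0$ in $\Sigma$.*

**Proof** (i) By continuity, we may assume that $a(\omega^a)>0$ and $b(\omega^b)>0$. Then $b(\omega^a)=a(\omega^b)=0$. Let $\bar\omega$ be a point of $\Sigma_0$ nearest to $\omega^a$. By (16) and $a(\omega^a)\le\|\omega^a-\omega^b\|$,

$$\|\omega^a-\bar\omega\|\le\kappa\,a(\omega^a),\qquad\|\omega^b-\bar\omega\|\le(1+\kappa)\|\omega^a-\omega^b\|.$$

Put

$$d:=\frac{\omega^a-\bar\omega}{a(\omega^a)}+\frac{\omega^b-\bar\omega}{b(\omega^b)}.$$

For small $s>0$, the point $\bar\omega+sd$ lies in the convex set $V$ and has $a=b=s$. Thus (16) gives $s\le\kappa\|\phi(\bar\omega+sd)\|$. Letting $s\downarrow0$, we get $1\le\kappa\|\phi'(\bar\omega)d\|$.

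Let $\beta$ be the oscillation of $\phi'$ on a small ball around $\omega^*$ containing $\bar\omega$, $\omega^a$ and $\omega^b$. Since $\phi$ vanishes at these three points, $\|\phi'(\bar\omega)(\omega-\bar\omega)\|\le\beta\|\omega-\bar\omega\|$ for $\omega\in\{\omega^a,\omega^b\}$. Therefore

$$1\le\kappa\beta\Big(\kappa+(1+\kappa)\frac{\|\omega^a-\omega^b\|}{b(\omega^b)}\Big).$$

If $\kappa^2\beta\le1/2$, it follows that $b(\omega^b)\le2\kappa(1+\kappa)\beta\|\omega^a-\omega^b\|$. By symmetry, the same bound holds for $a(\omega^a)$. Since $\beta\to0$ as the ball shrinks, (i) follows.

(ii) If $\Sigma_a\cap\Sigma_b$ contains a point $\omega^0$, apply (i) with one of the two points equal to $\omega^0$. Otherwise, the disjoint closed sets $\Sigma_a$ and $\Sigma_b$ cannot cover the connected set $\Sigma$. Take $\omega^0\in\Sigma$ outside both. Then $a=b=0$ on $\Sigma$ near $\omega^0$. □

**Theorem 6.1.** *Let a connected and proper lifting satisfy* (T1)*, and let $y^*$ solve (5). If the system (8) has an error bound at every lift of $y^*$, then $y^*$ satisfies the face condition. In particular, the flat lifting gives an error bound at every lift of $y^*$ iff the face condition holds.*

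**Proof** Fix a cover $J$ with $y^*\in P_J$. We verify the hypothesis of Lemma 4.1 for $Y=P_J$ and $R=\|\Phi\|$. If it fails, there are points $y^k\to y^*$ in $P_J$, with $r_k:=\|\Phi(y^k)\|>0$, such that no $y^+\in P_J$ satisfies both

$$\|y^+-y^k\|\le kr_k\quad\text{and}\quad\|\Phi(y^+)\|\le r_k/2.$$

For each $i$, choose $\omega_i^k=(a_i(y^k),b_i(y^k),\tau_i^k)\in\Sigma$. When $a_i(y^k)=b_i(y^k)=0$, choose the point $\omega^0$ of Lemma 6.1. Pass to a subsequence along which the signs of all $\ell_j(y^k)$ are constant and, by properness, $\omega_i^k\to\omega_i^*\in\Sigma$ for all $i$.

The points $(y^k,\tau^k)$ have residual norm $r_k$ and converge to a lift of $y^*$. By the error bound there, solutions $(\hat y^k,\hat\tau^k)$ exist at distance $O(r_k)$ from them. The corresponding points $\hat\omega_i^k\in\Sigma$ satisfy $\|\hat\omega_i^k-\omega_i^k\|=O(r_k)$.

We claim that $\ell_j(\hat y^k)=o(r_k)$ for each $j\in J$. By symmetry, assume $\ell_j=b_i$, so that $b_i(y^k)=0$.

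- If $a_i(y^k)=0$, then $\omega_i^k=\omega^0$, and Lemma 6.1(ii) applies.
- If $a_i(y^*)>0$, then $a_i(\hat y^k)>0$ for large $k$, and hence $b_i(\hat y^k)=0$.
- If $a_i(y^k)>0=a_i(y^*)$, then $\omega_i^k\in\Sigma_a$ and $\omega_i^*\in\Sigma_0$. Either $b_i(\hat y^k)=0$, or $\hat\omega_i^k\in\Sigma_b$ and Lemma 6.1(i) applies.

By the claim and Hoffman's bound, the projection $y^+$ of $\hat y^k$ onto $P_J$ is at distance $o(r_k)$ from $\hat y^k$. Thus $\|\Phi(y^+)\|=o(r_k)$ and $\|y^+-y^k\|=O(r_k)$, a contradiction.

The last statement follows from Lemma 3.1 and Theorem 4.1. □

So whenever any connected and proper lifting satisfying (T1) gives an error bound at all lifts of a solution, the flat lifting does too. The theorem also identifies what smoothness costs within this class. The piecewise error bound used for nonsmooth methods [8] concerns only the faces defined by minimal covers, whereas the face condition includes their intersections.

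**Example 6.1.** Consider the system $a+b-x^2=0$, $0\le a\perp b\ge0$ at the origin. Each of the faces $\{a=0\}$ and $\{b=0\}$ has an error bound. On their intersection the equation becomes $x^2=0$, which has none. Hence no connected and proper lifting satisfying (T1) gives an error bound at all lifts of the origin.

We turn to analyticity. Behling and Iusem [12] showed that the solution set of a smooth unconstrained equation with an error bound is locally a manifold. With constraints this is false, but an identity theorem holds for analytic equations.

**Lemma 6.2.** *Let $F$ be real analytic, $W$ a polyhedron, and $\alpha$ a linear function. Let $D$ be the set of points of $W^*$ near which $\alpha$ vanishes identically on $W^*$. If $(F,W)$ has an error bound at a point $w^*$ of the closure of $D$, then $w^*\in D$.*

**Proof** Write $W=\{w\mid c(w)\ge0\}$ with $c$ affine. For each $k$, choose a point $w^k\in D\cap\mathcal B_{1/k}(w^*)$ with the fewest active constraints. Passing to a subsequence, we may assume that all $w^k$ have the same active set $I$. The set $D\cap\mathcal B_{1/k}(w^*)$ is open in $W^*$, and inactive constraints stay inactive nearby. By minimality, $c_I=0$ on $W^*$ near $w^k$.

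Put $\Psi:=(F,c_I)$, so that $\Psi(w^k)=\Psi(w^*)=0$. Below, $k$ is large and the constants do not depend on $k$. For $w$ near $w^k$, the projection of $w$ onto $\{c_I=0\}$ lies in $W$. Hence the error bound gives

$$\operatorname{dist}(w,W^*)\le C\|\Psi(w)\|\quad\text{for all } w \text{ near } w^k. \tag{17}$$

Next let $c_I'd\ge0$. For small $s>0$, the point $w^k+sd$ lies in $W$, and its nearest solutions have $c_I=0$. Thus

$$s\|c_I'd\|\le C\operatorname{dist}(w^k+sd,W^*)\le C\|F(w^k+sd)\|.$$

Divide by $s$, let $s\downarrow0$, and then let $k\to\infty$. We obtain

$$\|c_I'd\|\le C\|F'(w^*)d\|\quad\text{whenever } c_I'd\ge0. \tag{18}$$

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto the range of $\Psi'(w^*)$ and onto its orthogonal complement. As a map into that range, $\Pi\Psi$ is a submersion at $w^*$. Its zero set in a suitable neighborhood of $w^*$ is therefore a connected analytic manifold $\mathcal M$. Moreover, each $w$ near $w^*$ lies within distance $C\|\Psi(w)\|$ of a point of $\mathcal M$. Note that $w^k\in\mathcal M$.

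Let $w\in\mathcal M$ be near $w^k$, and let $\hat w$ be a nearest point of $W^*$. Then $\Psi(\hat w)=0$ and $\Psi(w)=\Pi^\perp(\Psi(w)-\Psi(\hat w))$. Since $\Pi^\perp\Psi'(w^*)=0$, estimate (17) gives $\|w-\hat w\|\le\frac12\|w-\hat w\|$ for large $k$. Hence $w=\hat w$. Thus $\Psi$ and $\alpha$ vanish on a neighborhood of $w^k$ in $\mathcal M$. By analyticity, they vanish on all of $\mathcal M$.

Finally, let $w\in W^*$ be near $w^*$. Choose $\bar w\in\mathcal M$ such that $d:=w-\bar w$ satisfies

$$\|d\|\le C\|\Psi(w)\|=C\|c_I(w)\|.$$

We have $c_I'd=c_I(w)\ge0$, so (18) gives $\|d\|\le C\|F'(w^*)d\|$. On the other hand, $F(w)=F(\bar w)=0$ gives $F'(w^*)d=o(\|d\|)$ as $w\to w^*$. Hence $d=0$ for $w$ close enough to $w^*$, and $\alpha(w)=0$. □

**Theorem 6.2.** (i) *No connected lifting with real analytic $\phi$ satisfies both* (T1) *and* (T2).

(ii) *Consider the MPEC of minimizing a constant subject to $0\le x_1\perp x_2\ge0$. Let $F$ be real analytic and $W$ a polyhedron, where $w$ consists of $x$ and any number of auxiliary variables. Suppose that $W^*$ is connected and projects onto the set of C-, M- or S-stationary points. Then $(F,W)$ fails to have an error bound at some solution.*

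**Proof** (i) Suppose that both tests hold. The solution set in (T2) is $\Sigma_1:=\{\omega\in\Sigma\mid b=0\}$. Its points near which $a$ vanishes identically on $\Sigma_1$ form the set $D=\Sigma_1\setminus\Sigma_a\subseteq\Sigma_0$. By (T2) and Lemma 6.2, $D$ is closed.

The connected set $\Sigma$ is the union of the nonempty closed sets $\Sigma_a$ and $D\cup\Sigma_b$. Since $D\cap\Sigma_a=\emptyset$, there is a point $\omega^*\in\Sigma_a\cap\Sigma_b$. Take $\omega^k\to\omega^*$ in $\Sigma$ with $b(\omega^k)>0$, and let $\bar\omega^k$ be a nearest point of $\Sigma_0$. By (16),

$$\|\omega^k-\bar\omega^k\|\le\kappa\,b(\omega^k).$$

Since $\bar\omega^k\to\omega^*\notin D$, we have $\bar\omega^k\in\Sigma_1\setminus D=\Sigma_a$ for large $k$. Lemma 6.1(i) now gives $b(\omega^k)=o(\|\omega^k-\bar\omega^k\|)=o(b(\omega^k))$, a contradiction.

(ii) Every feasible point is stationary in all three senses. Suppose that the error bound holds at every solution, and apply Lemma 6.2 with $\alpha=x_1$. The set $D$ is open and closed in $W^*$, and it contains the solutions with $x_2>0$. Hence $D=W^*$. This is impossible, because $(1,0)$ is stationary. □

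Part (ii) does not require the reformulation to be componentwise. For this MPEC, the three systems of Section 3 have an error bound at every solution by Theorem 5.1. Their solution sets are connected, as one sees by shrinking $y$ to zero with $t$ and $\zeta$ fixed and adjusting the slacks. Thus analyticity is the obstruction.

Polynomials can nevertheless come arbitrarily close to the exponent one. For an integer $k\ge1$, define

$$\phi(a,b,t,s):=\begin{pmatrix}(1-t)a+s_1-t^{2k}\\(1+t)b+s_2-t^{2k}\\ta-s_3\\tb+s_4\end{pmatrix},\qquad(t,s)\in[-1,1]\times\mathbb R^4_+. \tag{19}$$

**Theorem 6.3.** *Formula (19) defines a connected and proper lifting. If a solution $y^*$ of (5) satisfies the face condition, then the resulting system (8) has an error bound with exponent $\gamma=2k/(2k+1)$ at every lift of $y^*$.*

**Proof** The last two equations force $a=0$ when $t<0$, and $b=0$ when $t>0$. Hence (19) admits the same triples $(a,b,t)$ as the flat lifting with $\psi(t)=\max\{t,0\}^{2k}$. The slacks are polynomial functions of the triple, so the first statement follows from Lemma 3.1.

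Let $w\in W$ be near a lift of $y^*$, with residual norm $r\le1$. In the notation of the proof of Theorem 4.1, we claim that

$$(1-t_j)\ell_j(y)\le\psi(t_j)+2r^\gamma\quad(j=1,\dots,2N).$$

For $t_j\ge0$, this follows from the first two components of (19). For $t_j<0$, we have both

$$(1-t_j)\ell_j(y)\le t_j^{2k}+r\qquad\text{and}\qquad|t_j|\,\ell_j(y)\le r.$$

The first inequality gives the claim if $|t_j|\le r^{1/(2k+1)}$, and the second gives it otherwise.

Complete $(y,t)$ to a point of the flat system with the slacks $\max\{0,\psi(t_j)-(1-t_j)\ell_j(y)\}$. This point is near a lift of $y^*$, and its residual norm is at most $Cr^\gamma$. By Theorem 4.1, there is a solution whose component $(\hat y,\hat t)$ lies within $Cr^\gamma$ of $(y,t)$. The slacks of (19) determined by $(\hat y,\hat t)$ differ from those of $w$ by at most $Cr^\gamma$. □

Suppose that (19) with $k\ge2$ is used in the C- or M-system. Under the assumptions of Theorem 5.1, the result quoted after (15) with $\sigma=1$ then gives local convergence of order at least $2k/(k+1)$.

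Tab. 1 compares several liftings. Its first four rows follow by direct calculation. The first three rows and the last show that none of the four requirements in Theorem 6.2(i) can be dropped.

**Tab. 1:** Liftings and the two tests

| $\phi$ | Class | Connected | (T1) | (T2) |
|---|---|---|---|---|
| $ab$ | polynomial | Yes | No | Yes |
| $ta+(1-t)b$, $t\in[0,1]$ | polynomial | Yes | Yes | No |
| $(ta+(1-t)b,\ t(1-t))$, $t\in[0,1]$ | polynomial | No | Yes | Yes |
| $(a-\max\{t,0\}^3,\ b-\max\{-t,0\}^3)$ | $C^2$ | Yes | No | No |
| (9) with $\psi(t)=te^{-1/t}$ for $t>0$ | $C^\infty$ | Yes | Yes | Yes |

## 7 Conclusions

The C-/M-/S-stationarity conditions admit smooth box-constrained equations whose Lipschitzian error bound survives the failure of strict complementarity and of constraint qualifications. The bound holds at every solution for linear-quadratic problems, and under the second order condition (14) in general. For the C- and M-systems, the face condition describes exactly when it holds at all lifts of a solution. No connected and proper lifting satisfying (T1) can weaken that condition. On affine complementarity systems, the exponents guaranteed by connected analytic liftings have supremum one, and the supremum is not attained.

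All convergence statements here are local, and their constants depend on the problem. The new systems are larger than those of [2] by a constant factor, and we have not tested them numerically. How the choice of $\psi$ affects the size of the region of fast convergence remains open.
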